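# Approximate Integrality of Weighted Rectangles Partitions

Claude

*Autonomous unpublished manuscript*

The linear relaxation of weighted rectangles partitioning (WRP) already fails to be integral on a $2\times 3$ field. We show that it is close to integral on every $p\times q$ field, $p\le q$. Any fractional partition or packing becomes a convex combination of integral ones once its rectangles are cut into at most $8\lceil\log_2 p\rceil+2$ pieces on average. For packings, the logarithm is necessary. The integrality gap is $O(\log p)$ for minimizing the number of rectangles under any restriction inherited by sub-rectangles, and $O(\log p\log q)$ for all non-negative monotone costs. On $n\times n\times n$ fields, in contrast, the worst gap for such costs is $n$ up to a factor $O(\log^2 n)$. Whether the planar gaps are bounded by a constant remains open.

**Keywords** Partition Problem, Rectangles, Integer Programming, Integrality Gap, Randomized Rounding

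**Mathematics Subject Classification (2020)** 90C10, 90C27, 52C20

## 1 Problem Description

We use the terminology of Deuker and Friedrich [6] and write $[n]=\{1,\dots,n\}$. A *problem field* is a grid $[p]\times[q]$ with a set $B$ of *active* pixels. By transposition, we assume $p\le q$. A *rectangle* is a product $r=r^1\times r^2$ of an interval of rows and an interval of columns. Let $R$ be the set of non-empty rectangles contained in $B$.

Given weights $w:R\to\mathbb R$, WRP asks for a partition of $B$ into rectangles of maximum total weight. We mostly work with the costs $c=-w$ and minimize.

**Definition 1.** *A cost function $c:R\to\mathbb R_{\ge0}$ is monotone if $c(r')\le c(r)$ whenever $r'\subseteq r$. A family $\mathcal H\subseteq R$ is hereditary if it contains all active $1\times1$ rectangles and all sub-rectangles of its members.*

Monotone costs do not make the relaxation exact. On a fully active $2\times3$ field, consider the first column, the last column, the lower row, and the two horizontal dominoes of the upper row. Give cost $0$ to the lower middle pixel, cost $1$ to all other sub-rectangles of these five rectangles, and cost $3$ to the remaining rectangles. Using the five rectangles and the free pixel with value $1/2$ each covers every pixel exactly once, at cost $5/2$. A partition costs at least $3$, because a rectangle of cost $1$ contains at most two of the other five pixels.

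### 1.1 Motivation

Deuker and Friedrich [6] study the fields whose problem matrix is balanced, so that the relaxation is exact for all weights. Such fields are very thin, since one active $2\times3$ rectangle destroys balancedness. They propose monotone weight functions and non-integral instances as topics for further work. We ask how much integrality survives on arbitrary fields.

We measure the distance to integrality by the number of pieces into which the rectangles of a fractional solution must be cut before it decomposes into integral solutions. Throughout, let
$$h=\lceil\log_2p\rceil,\qquad h'=\lceil\log_2q\rceil .$$
Our main result is that $8h+2$ pieces per rectangle suffice on average. This holds for partitions, for packings, and for partitions with arbitrary integer demands at the pixels (Theorem 1). For packings on square fields, the bound is optimal up to a constant factor (Theorem 2). A bound of $(2h+1)(2h'+1)$ holds for every single rectangle of a packing or partition (Theorem 3).

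These results give a logarithmic integrality gap for minimum partitions from a hereditary family and a polylogarithmic gap for monotone costs (Theorem 4). They do not follow from the logarithmic gap of set covering, since covers cannot be turned into partitions cheaply. For example, a field formed by $m$ separated horizontal bars crossing $m$ separated vertical bars is covered by $2m$ rectangles. A partition must interrupt a bar at every crossing and needs $\Omega(m^2)$ rectangles. Moreover, the gap for monotone costs becomes polynomial in three dimensions (Theorem 6).

### 1.2 Related Problems and Applications

The closest earlier result on arbitrary fields is due to Kalinowski [9]. He proved that the relaxation is exact when all rectangles are allowed and all costs equal one. Hereditary families add restrictions such as bounds on side lengths, on area, or on the total non-negative pixel weight of a rectangle. The last case is the tiling problem DRTILE [10]. Monotone costs also include common error measures for two-dimensional histograms [12]. We are not aware of earlier polylogarithmic bounds on the integrality gap for either class.

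Every partition has a guillotine refinement in which each rectangle is cut into a bounded number of pieces [2, 5]. Dynamic programming therefore gives constant-factor approximations for both classes, and we do not improve these ratios. Those arguments need disjoint rectangles, so they do not bound the value of the relaxation, whose rectangles may cross.

For a balanced matrix, rectangles that cover each pixel at most $k$ times split into $k$ packings [1]. Arbitrary rectangles with this property split into $O(k\log k)$ packings [4], and the example above shows that $k$ need not suffice. Corollary 1 keeps exactly $k$ packings and determines the order of the number of cuts required.

Several ingredients come from earlier work:

- Recursive bisection of one axis is the standard segment tree decomposition. See [8, Lemma 5] for a recent use with disjoint rectangles.
- Rounding by one random offset is systematic sampling [11].
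- Lemma 5 is closely related to the perfection of rectangle families without corner intersections, see [3], and may be folklore.
- The two permutations in our lower bound are the endpoints of the Bruhat interval found by Ellenberg, Libedinsky, Plaza, Simental and Williamson [7]. Lemma 3 is essentially contained in their analysis.

We include proofs of all statements that we use.

### 1.3 Structure of this Work

Section 2.1 states the formulation and defines cutting schemes. Sections 2.2 and 2.3 prove the upper and lower bounds on the average number of pieces, and Section 2.4 treats single rectangles. Section 3 derives the integrality gaps. Section 4 describes what remains open.

## 2 Rounding WRP

### 2.1 IP Formulation

Let $\boldsymbol A$ be the incidence matrix of active pixels and rectangles in $R$. In terms of costs, the formulation of [6] reads
$$
\begin{aligned}
\min\quad&\sum_{r\in R}c(r)\,x_r\\
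\text{s.t.}\quad&\boldsymbol Ax=\mathbf 1,\\
&x\in\mathbb Z^R_{\ge0}.
\end{aligned}\tag{1}
$$
Its value is denoted by $\mathrm{IP}(c)$ and that of its linear relaxation by $\mathrm{LP}(c)$.

For $x\in\mathbb R^R_{\ge0}$, put $|x|=\sum_rx_r$. The *depth* of a pixel $b$ is $D(b)=\sum_{r\ni b}x_r$, which is zero if $b$ is inactive. We call $x$ a *fractional partition* if $\boldsymbol Ax=\mathbf 1$ and a *fractional packing* if $\boldsymbol Ax\le\mathbf1$. Packings arise from (1) when the $1\times1$ rectangles are regarded as slack variables.

**Definition 2.** *A cutting scheme for $x\in\mathbb R^R_{\ge0}$ is a probability distribution on finitely many lists of rectangles, called pieces. Every piece is labeled by a rectangle $r\in R$ that contains it. For all $r\in R$ and $b\in r$, the expected number of pieces that have label $r$ and contain $b$ must equal $x_r$.*

*The scheme is disjoint if the pieces of every outcome are pairwise disjoint. It is exact if every outcome covers each pixel $b$ exactly $D(b)$ times.*

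Only outcomes of positive probability are considered. We write $N_r$ for the number of pieces with label $r$ and put $N=\sum_rN_r$.

A disjoint scheme for a fractional partition is exact, because each pixel is covered at most once and once in expectation. If a fractional partition lies in the integer hull of (1), it has such a scheme with $\mathbb E N=|x|$. In general, $\mathbb EN/|x|$ is the average number of pieces per rectangle.

### 2.2 Logarithmically Many Pieces Suffice

We add inactive rows until there are $2^h$ of them. The *dyadic intervals of level $a$* are the $2^a$ intervals obtained by halving $[2^h]$ exactly $a$ times, where $0\le a\le h$. They form a binary tree.

Let $J$ be any interval of rows. A dyadic interval $I$ is *maximal in $J$* if $I\subseteq J$ and no dyadic interval strictly containing $I$ lies in $J$. It is *split by $J$* if it meets $J$ but is not contained in $J$.

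**Lemma 1.** *The dyadic intervals that are maximal in $J$ partition $J$. On each level, at most two intervals are maximal in $J$ and at most two are split by $J$. In total, at most $2h+1$ are maximal, and at most $4h+1$ are maximal or split.*

*Proof.* Each element of $J$ lies in exactly one maximal interval. A split interval contains the first or the last element of $J$, so each level has at most two. The parent of a maximal interval is split, and a split interval has at most one maximal child. The totals follow because level $0$ consists of a single interval. □

The next lemma fits weighted intervals of columns into a moving window of real numbers. All subsets of $\mathbb R$ below are finite unions of half-open intervals, and $|\cdot|$ denotes their length.

**Lemma 2.** *Let finitely many intervals $J_r\subseteq[q]$ with weights $x_r\ge0$ and a function $g:[q]\to\mathbb R$ be given. Put*
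$$s(j)=\sum_{r:\,j\in J_r}x_r,\qquad W(j)=[\,g(j),\,g(j)+s(j)\,).$$
*Each $W(j)$ can be partitioned into sets $\Theta_r(j)$ of length $x_r$, one for each $r$ with $j\in J_r$, such that*
$$\sum_r\sum_{j=1}^q|\Theta_r(j)\setminus\Theta_r(j-1)|\le2\sum_rx_r+\sum_{j=2}^q|g(j)-g(j-1)|.\tag{2}$$
*Here $\Theta_r(j)=\emptyset$ for $j\notin J_r$. If all $x_r$ and $g(j)$ are multiples of $1/k$, then all endpoints can be chosen as multiples of $1/k$.*

*Proof.* Partition $W(1)$ arbitrarily into sets of the required lengths. For $j\ge2$, every $r$ with $j-1,j\in J_r$ keeps $\Theta_r(j-1)\cap W(j)$. The rest of $W(j)$ has exactly the total length still missing, and we hand it out from left to right. This preserves multiples of $1/k$.

Let $\alpha_j$ and $\beta_j$ be the total weights of the intervals whose first, respectively last, element is $j$. The length handed out in step $1$ is $\alpha_1$. In step $j\ge2$, it is at most $\alpha_j+|W(j-1)\setminus W(j)|$. Comparing the two ends of the windows gives
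$$
\begin{aligned}
|W(j-1)\setminus W(j)|&\le\big(g(j)-g(j-1)\big)^++\big(g(j-1)+s(j-1)-g(j)-s(j)\big)^+\\
&\le|g(j)-g(j-1)|+\beta_{j-1}.
\end{aligned}
$$
Summing over $j$ proves (2). □

We apply Lemma 2 once for every dyadic interval of rows. The windows of nested intervals have to fit together. At the same time, the lower end of a window should move only at sides of rectangles that split its interval. Both requirements are met by measuring the windows downwards from the maximum depth.

**Theorem 1.** *Every $x\in\mathbb R^R_{\ge0}$ has a cutting scheme with*
$$\mathbb EN\le(8h+2)\,|x|$$
*that is disjoint if $\boldsymbol Ax\le\mathbf 1$ and exact if $\boldsymbol Ax$ is an integer vector.*

*Proof.* For a dyadic interval $I$ of rows, let
$$S_I=\{r: I\text{ is maximal in }r^1\},\qquad T_I=\{r: I\text{ is split by }r^1\}.$$
For each column $j$, define
$$\sigma_I(j)=\sum_{r\supseteq I\times\{j\}}x_r,\qquad m_I(j)=\max_{i\in I}D(i,j),\qquad g_I(j)=m_I(j)-\sigma_I(j).$$
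Let $\hat I$ be the parent of $I$, with $\sigma_{\hat I}=0$ if $I$ is the root. The rectangles of $S_I$ that meet column $j$ have total weight $\sigma_I(j)-\sigma_{\hat I}(j)$. We apply Lemma 2 to their column intervals and to $g_I$. This yields sets $\Theta_{I,r}(j)$, $r\in S_I$, that partition
$$W_I(j)=[\,m_I(j)-\sigma_I(j),\ m_I(j)-\sigma_{\hat I}(j)\,).\tag{3}$$

*The scheme.* Choose $\theta\in[0,1)$ uniformly. For every $I$, every $r\in S_I$ and every $z\in\mathbb Z$, consider the set of columns $j$ with $\theta+z\in\Theta_{I,r}(j)$. Each maximal interval $K$ of this set gives a piece $I\times K\subseteq r$ with label $r$.

For any bounded set $\Theta$ as above, the expected number of integers $z$ with $\theta+z\in\Theta$ is $|\Theta|$. For $(i,j)\in r$, exactly one $I$ satisfies $i\in I$ and $r\in S_I$. Hence the expected number of pieces with label $r$ containing $(i,j)$ is $|\Theta_{I,r}(j)|=x_r$, as Definition 2 requires.

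*The number of pieces.* A rectangle containing a pixel $(i,j)$ with $i\in I$ either contains $I\times\{j\}$ or belongs to $T_I$, but not both. Therefore,
$$g_I(j)=\max_{i\in I}\sum_{r\in T_I:\,(i,j)\in r}x_r\ \ge0 .$$
From column $j-1$ to column $j$, each of these sums changes by at most the weight of the rectangles in $T_I$ that start in column $j$ or end in column $j-1$. The same bound holds for their maximum. Thus,
$$\sum_{j=2}^q|g_I(j)-g_I(j-1)|\le2\sum_{r\in T_I}x_r .$$
Counting pieces by their first columns and using (2) and Lemma 1, we obtain
$$\mathbb EN=\sum_I\sum_{r\in S_I}\sum_j|\Theta_{I,r}(j)\setminus\Theta_{I,r}(j-1)|\le2\sum_I\ \sum_{r\in S_I\cup T_I}x_r\le2(4h+1)|x|.$$

*Feasibility.* Fix a pixel $(i,j)$, and let $I_0\supset\dots\supset I_h=\{i\}$ be the dyadic intervals containing $i$. Abbreviate $m_a=m_{I_a}(j)$, $\sigma_a=\sigma_{I_a}(j)$ and $\sigma_{-1}=0$. By (3), the number of pieces containing the pixel is the total number of points of $\theta+\mathbb Z$ in the windows
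$$[\,m_a-\sigma_a,\ m_a-\sigma_{a-1}\,),\qquad a=0,\dots,h,$$
counted separately for each window.

Suppose that $\boldsymbol Ax\le\mathbf1$. Since $m_{a+1}\le m_a$, the upper end of window $a+1$ is at most the lower end of window $a$. All lower ends are non-negative, and the upper end of window $0$ is $m_0\le1$. The windows are thus disjoint subsets of $[0,1)$, so at most one piece contains the pixel.

Suppose that $\boldsymbol Ax$ is integral. Then every $m_a$ is an integer, and translating window $a$ by $-m_a$ does not change its number of points of $\theta+\mathbb Z$. The translated windows partition $[-\sigma_h,0)$, where $\sigma_h=D(i,j)$. This interval contains exactly $D(i,j)$ such points. □

### 2.3 Logarithmically Many Pieces Are Necessary

We construct a fractional packing of constant total weight that leaves much space uncovered, although every large rectangle contains a pixel of depth one.

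Let $n=2^d$ with $d\ge1$. Write each $i\in\{0,\dots,n-1\}$ in binary as $i=\sum_{a<d}i_a2^a$. For $0\le e\le d$, define the permutation
$$\pi_e(i)=\sum_{a<e}(1-i_a)2^{d-1-a}+\sum_{e\le a<d}i_a2^{d-1-a}.$$
Thus $\pi_0$ reverses the bits and $\pi_d=n-1-\pi_0$. On the fully active field $[n]\times[n]$, put
$$F_e(s,t)=\#\{i: i<s,\ \pi_e(i)<t\},\qquad f=F_0-F_d .$$

**Lemma 3** (cf. [7])**.** *The function $f$ is non-negative, and its values sum to $dn^2/4$. Every rectangle with at least $2n$ pixels contains a zero of $f$.*

*Proof.* Fix $e<d$ and pair every $i$ satisfying $i_e=0$ with $i'=i+2^e$. We have $\pi_e(i')=\pi_e(i)+2^{d-1-e}$, and $\pi_{e+1}$ exchanges these two values. The pair therefore contributes to $F_e-F_{e+1}$ the indicator function of
$$\{(s,t): i<s\le i',\ \pi_e(i)<t\le\pi_e(i')\}.$$
This rectangle has $n/2$ pixels. Summing over the $n/2$ pairs and the $d$ values of $e$ proves the first statement.

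Next, let $0\le a\le d$, and suppose that $2^a$ divides $s$ and $2^{d-a}$ divides $t$. On each block of $2^a$ consecutive values of $i$, the lowest $a$ bits take every value once. Hence $\lfloor\pi_e(i)/2^{d-a}\rfloor$ takes every value in $\{0,\dots,2^a-1\}$ once. It follows that $F_e(s,t)=st/n$ for all $e$, so $f(s,t)=0$.

Finally, consider a $u\times v$ rectangle with $uv\ge2n$. Choose $a$ with $2^a\le u<2^{a+1}$. Then $v>2^{d-a}$, so the rectangle contains a pixel $(s,t)$ of the above form. □

We also need a standard fact about the complement of a packing.

**Lemma 4.** *The set $U$ of pixels of a rectangular grid that are not covered by $N$ given disjoint rectangles can be partitioned into at most $3N+1$ rectangles.*

*Proof.* A *run* is a maximal horizontal segment of $U$. Call it *new* if the row above has no run with the same columns. Stacking equal runs in consecutive rows partitions $U$ into one rectangle per new run.

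At most $2N$ runs are horizontally adjacent to the top row of a given rectangle. Consider any other new run. If it lies in the first row, it is the whole row. Otherwise, each of its ends touches the border or a given rectangle that also meets the row above. As the run is new, some pixel directly above it is covered. The rectangle covering that pixel ends in the row above, and all its columns belong to the run. It thus determines the run, so at most $N$ runs are of this kind. □

**Theorem 2.** *Let $n=2^d$. The fully active $n\times n$ field has a fractional packing $x$ with $|x|\le3$ for which every disjoint cutting scheme satisfies*
$$\mathbb EN\ge\frac{d-8}{24}.$$

*Proof.* For each $i\in\{0,\dots,n-1\}$, take the three rectangles
$$\{s>i,\ t>\pi_d(i)\},\qquad\{s\le i\},\qquad\{s>i,\ t\le\pi_0(i)\},\tag{4}$$
omitting empty ones. The last two partition the complement of $\{s>i,\ t>\pi_0(i)\}$. Hence a pixel $b$ lies in exactly $F_d(b)+n-F_0(b)=n-f(b)$ of the rectangles (4). Giving each of them the value $1/n$ defines a fractional packing $x$ with $|x|\le3$.

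In a disjoint scheme, let $U$ be the set of uncovered pixels. By Definition 2, $\Pr[b\in U]=f(b)/n$. Lemma 3 gives $\mathbb E|U|=dn/4$. Moreover, $U$ never contains a zero of $f$, so each rectangle inside $U$ has fewer than $2n$ pixels. By Lemma 4,
$$|U|\le2n(3N+1).\tag{5}$$
Taking expectations yields $3\,\mathbb EN+1\ge d/8$. □

The two theorems have a purely combinatorial form.

**Corollary 1.** *Any $m\ge2$ rectangles that cover each pixel at most $k$ times can be cut into $O(m\log m)$ rectangles that form $k$ packings. The order $m\log m$ is best possible for a bound independent of $k$.*

*Proof.* After merging the rows between consecutive horizontal sides, we may assume that there are at most $2m$ rows. Apply the construction of Theorem 1 with value $1/k$ for each given rectangle, treating repeated rectangles as different labels. By the last statement of Lemma 2, the outcome depends only on $\lfloor k\theta\rfloor$. Each pixel of $r$ lies in a piece with label $r$ in exactly one of these $k$ outcomes. The pieces with label $r$ therefore partition $r$, and the total number of pieces is $k\,\mathbb EN=O(m\log m)$.

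Conversely, cut the at most $3n$ rectangles (4) into pieces forming $n$ packings. Choosing one packing uniformly is a disjoint scheme. By Theorem 2, there are at least $n(d-8)/24$ pieces. □

### 2.4 A Bound for Every Single Rectangle

Theorem 1 may cut a few expensive rectangles very often, so general costs require a different scheme. We now pad the field to size $2^h\times2^{h'}$. A *dyadic rectangle of type $(a,b)$* is the product of a dyadic row interval of level $a$ and a dyadic column interval of level $b$.

**Lemma 5.** *Every fractional partition of the full grid $G=[2^h]\times[2^{h'}]$ into dyadic rectangles is a convex combination of partitions into dyadic rectangles.*

*Proof.* Assign arbitrary real costs $c$ to the dyadic rectangles. Let $\varphi(Q)$ be the minimum cost of a partition of $Q$ into dyadic rectangles. Then $\varphi(Q)\le c(Q)$, and $\varphi(Q)\le\varphi(Q')+\varphi(Q'')$ whenever $Q',Q''$ are the halves of $Q$ in either direction.

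We construct numbers $u(Q)\le\varphi(Q)$ with $u(G)=\varphi(G)$ such that $u(Q)=u(Q')+u(Q'')$ for all such halvings. The types $(a,b)$ are treated in order of increasing $a+b$. When a type is treated, we satisfy all equations in which its rectangles occur as halves.

A rectangle of type $(a,0)$ or $(0,b)$, other than $G$, is a half of exactly one dyadic rectangle $Q$. For the two halves, set $u(Q')=\varphi(Q')$ and $u(Q'')=u(Q)-\varphi(Q')\le\varphi(Q'')$.

A rectangle of type $(a+1,b+1)$ is a quarter of exactly one rectangle $Q$ of type $(a,b)$. Denote the quarters by $Q_{\mu\nu}$, where $\mu,\nu\in\{0,1\}$. The values of $u$ on the four halves of $Q$ are already defined. The numbers
$$
\begin{aligned}
\rho_\mu&=\varphi(Q_{\mu0})+\varphi(Q_{\mu1})-u(Q_{\mu0}\cup Q_{\mu1}),\\
\kappa_\nu&=\varphi(Q_{0\nu})+\varphi(Q_{1\nu})-u(Q_{0\nu}\cup Q_{1\nu})
\end{aligned}
$$
are non-negative. Both $\rho_0+\rho_1$ and $\kappa_0+\kappa_1$ equal $\tau=\sum_{\mu,\nu}\varphi(Q_{\mu\nu})-u(Q)$. Set
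$$u(Q_{\mu\nu})=\varphi(Q_{\mu\nu})-\rho_\mu\kappa_\nu/\tau,$$
where the last term is zero if $\tau=0$. These values satisfy the upper bounds and the four required equations.

By additivity, $u(Q)$ is the sum of $u$ over the pixels of $Q$. Hence every fractional dyadic partition $y$ satisfies
$$\sum_Qc(Q)y_Q\ge\sum_Qu(Q)y_Q=u(G)=\varphi(G).$$
Every linear objective thus attains its minimum at an integral point, so the polytope is integral. □

A *dyadic part* of $r$ is a product of a maximal dyadic interval in $r^1$ and a maximal dyadic interval in $r^2$. The dyadic parts partition $r$.

**Theorem 3.** *Every fractional packing $x$ has a disjoint cutting scheme in which the pieces with label $r$ are dyadic parts of $r$, each occurring with probability $x_r$. In particular,*
$$\mathbb EN_r\le(2h+1)(2h'+1)\,x_r\qquad\text{for all }r\in R.$$

*Proof.* For a dyadic rectangle $Q$, let $y_Q$ be the sum of $x_r$ over all $r$ having $Q$ as a dyadic part. Add $1-D(b)$ to $y_{\{b\}}$ for every pixel $b$ of $G$. Then $y$ is a fractional dyadic partition of $G$.

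By Lemma 5, some random partition contains each $Q$ with probability $y_Q$. For each $r$ having a chosen $Q$ as a dyadic part, give $Q$ the label $r$ with probability $x_r/y_Q$. With the remaining probability, discard $Q$. This is the required scheme, and Lemma 1 bounds the number of dyadic parts. □

## 3 Integrality Gaps

### 3.1 Monotone Costs and Hereditary Families

**Theorem 4.** *The following statements hold on every $p\times q$ field.*

*(a) For every monotone cost function, $\mathrm{IP}(c)\le(2h+1)(2h'+1)\,\mathrm{LP}(c)$.*

*(b) If $c\ge0$ and, for some $\gamma>0$, all $r'\subseteq r$ satisfy $c(r')\le(|r'|/|r|)^\gamma c(r)$, then*
$$\mathrm{IP}(c)\le4(1-2^{-\gamma})^{-2}\,\mathrm{LP}(c).$$

*(c) If (1) has unit costs and is restricted to a hereditary family, then its value is at most $8h+2$ times that of its relaxation. This remains true for any non-negative integer right-hand side.*

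*Proof.* For (a) and (b), apply Theorem 3 to an optimal fractional partition $x$. Every outcome is a partition of $B$, and the expected cost is
$$\sum_rx_r\sum_{Q\text{ dyadic part of }r}c(Q).$$
In case (a), the inner sum is at most $(2h+1)(2h'+1)c(r)$.

In case (b), recall that at most two dyadic intervals of each length are maximal in an interval $J$. Hence
$$\sum_{I\text{ maximal in }J}(|I|/|J|)^\gamma\le2\sum_{a\ge0}2^{-a\gamma}=\frac2{1-2^{-\gamma}}.$$
Using this for rows and for columns bounds the inner sum by $4(1-2^{-\gamma})^{-2}c(r)$.

For (c), apply Theorem 1 to an optimal fractional solution. All pieces belong to the hereditary family, and the scheme is exact. Some outcome has at most $(8h+2)|x|$ pieces. □

### 3.2 Profits with a Fixed Charge

A cutting scheme preserves the contribution of every rectangle to every pixel. Consequently, profits that are sums over pixels suffer no loss, whatever their signs.

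Let $\mathcal V$ be a non-empty finite set of functions $B\to\mathbb R$, and put
$$v(r)=\max_{\psi\in\mathcal V}\sum_{b\in r}\psi(b).$$
For example, $-v(r)$ can be the error of the best of several models fitted to the data in $r$. Fix a hereditary family $\mathcal H$. For a charge $\lambda\ge0$, let $P(\lambda)$ be the maximum of $\sum_{r\in\mathcal H}(v(r)-\lambda)x_r$ over integral packings, and let $P^*(\lambda)$ be the maximum over fractional packings. This is WRP restricted to $\mathcal H$, with the weight of each $1\times1$ rectangle replaced by its positive part.

**Theorem 5.** *With $\alpha=8h+2$, we have $P(\lambda)\ge P^*(\alpha\lambda)$. The same holds with partitions in place of packings. For packings on $2^d\times2^d$ fields, the inequality fails in general if $0\le\alpha<(d-8)/72$, even when $\mathcal H=R$ and $|\mathcal V|=1$.*

*Proof.* Apply Theorem 1 to a vector $x$ attaining $P^*(\alpha\lambda)$, and let $\psi_r\in\mathcal V$ attain $v(r)$. A piece $Q$ with label $r$ satisfies $v(Q)\ge\sum_{b\in Q}\psi_r(b)$. By Definition 2, the expected profit is at least $\sum_rv(r)x_r$. The expected charge is at most $\alpha\lambda|x|$. This proves the inequality for packings and for partitions.

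For the lower bound, let $n=2^d$ and take $f$ from Lemma 3. Put $\psi(b)=n$ if $f(b)=0$ and $\psi(b)=-1/n$ otherwise. Let $V=\sum_b\psi(b)$ and $\lambda=6$. A packing with $N$ rectangles and uncovered set $U$ has value
$$V-\sum_{b\in U}\psi(b)-6N.$$
If $U$ contains a zero of $f$, this is at most $V$. Otherwise, (5) applies and the value is at most $V+2$. Thus $P(6)\le V+2$.

The fractional packing of Theorem 2 shows that
$$P^*(6\alpha)\ge V+\frac1{n^2}\sum_bf(b)-18\alpha=V+\frac d4-18\alpha .$$
This exceeds $V+2$ when $\alpha<(d-8)/72$. □

### 3.3 Three-Dimensional Fields

Formulation (1) and Definition 1 extend verbatim to voxels and axis-parallel boxes. Let $\Gamma(n)$ be the supremum of $\mathrm{IP}(c)/\mathrm{LP}(c)$ over all fields inside $[n]^3$ and all monotone costs with $\mathrm{LP}(c)>0$.

**Theorem 6.** *For $n\ge3$,*
$$\frac{\lfloor n/3\rfloor}{7}\le\Gamma(n)\le n\,(2\lceil\log_2n\rceil+1)^2 .$$

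*Proof.* Intersect an optimal fractional partition with one of the $n$ layers. By monotonicity, this gives a fractional partition of the layer of cost at most $\mathrm{LP}(c)$. Applying Theorem 4(a) to every layer proves the upper bound.

For the lower bound, let $m=\lfloor n/3\rfloor$. Divide a fully active $3m\times2m\times2m$ field into $m^3$ blocks of size $3\times2\times2$. In each block, call the voxels with local coordinates
$$(0,0,0),\ (1,0,0),\ (1,1,0),\ (2,1,0),\ (2,1,1),\ (0,1,1),\ (0,0,1)$$
*targets*. Cyclically consecutive targets lie on the seven lines
$$(*,0,0),\ (1,*,0),\ (*,1,0),\ (2,1,*),\ (*,1,1),\ (0,*,1),\ (0,0,*).$$
Extending these lines through the whole field gives $7m^2$ boxes, which we call *rods*.

A rod contains exactly two targets of each block that it meets. No voxel lies in three rods. Indeed, rods of the second and third direction meet only at local coordinates $(0,0,1)$, and $(*,0,1)$ is not in the list. Thus every target lies in exactly two rods.

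A box costs $0$ if it contains no target, $1$ if it contains a target and lies in a rod, and $m^3$ otherwise. This cost function is monotone. Give every rod the value $1/2$, and complete the depth of each non-target voxel to one by a free $1\times1\times1$ box. This shows $\mathrm{LP}(c)\le7m^2/2$.

Now consider a partition without a box of cost $m^3$. Each of its boxes contains at most two targets of any block. Since seven is odd, for each block some box contains exactly one of its targets. This box lies in a rod but does not contain the whole intersection of the rod with the block. It therefore has an end voxel in the block.

A box inside a rod has at most two end voxels, so at least $m^3/2$ boxes have cost $1$. Hence $\mathrm{IP}(c)\ge m^3/2$, and the ratio is at least $m/7$. □

## 4 Conclusion and Possible Extensions

On every planar field, a fractional partition or packing decomposes into integral ones after logarithmically many cuts per rectangle on average. For packings, this order is optimal, as is the resulting factor on fixed charges. For monotone costs, the integrality gap of (1) is at most polylogarithmic in the plane, while it can be linear in the side length in three dimensions.

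We have not determined the order of the planar gaps in Theorem 4(a) and (c). Theorem 2 gives no lower bound for them, because a cheap partition need not respect the expectations prescribed in Definition 2. The only planar lower bound for monotone costs shown here is the ratio $6/5$ from Section 1, and a constant upper bound is possible.

Two related questions concern the schemes themselves. We do not know whether Theorem 1 holds with a constant for fractional partitions when the $1\times1$ rectangles are counted in $|x|$. For the bound on single rectangles in $n\times n$ fields, Theorems 2 and 3 leave the range between $\log n$ and $\log^2n$.
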